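\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\esssup}{ess\,sup}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\title{Strong duality in non-conservative optimal transport\\ for arbitrary mass-change factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-conservative optimal transport, a unit of mass sent from $x$ to $y$ arrives as $m(x,y)$ units. Kov\'a\v{c}ov\'a, Menz and Patel proved strong duality when $m$ is continuous and bounded away from zero and infinity, and dual attainment for continuous data on compact spaces. We treat arbitrary Borel factors $m\geq0$ and Borel costs with values in $[0,\infty]$ on Polish spaces. Strong duality holds for every feasible problem with a bounded cost. For an arbitrary cost it holds as soon as two plans of finite cost deliver different total masses. In both cases a pair of integrable potentials characterizes the optimal plans. We also identify the dual value when there is a gap, and give a necessary and sufficient condition for dual attainment for all integrably dominated costs.
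\end{abstract}

\section{Introduction}

Kantorovich's duality theorem~\cite{Kan42} expresses the least cost of coupling two probability measures $\mu$ and $\nu$ as
\begin{equation}\label{eq:classical}
 \inf_\pi\int c\,d\pi=\sup\Big\{\int\varphi\,d\mu+\int\psi\,d\nu\ :\ \varphi(x)+\psi(y)\leq c(x,y)\Big\}.
\end{equation}
Kellerer~\cite{Kel84} showed that no continuity is needed: on Polish spaces, \eqref{eq:classical} holds for every bounded Borel cost, and the supremum is attained. Beiglb\"ock and Schachermayer~\cite{BS11} extended the identity to real-valued Borel costs $c\geq0$. It can fail once $c$ takes the value $\infty$.\\

Kov\'a\v{c}ov\'a, Menz and Patel~\cite{KMP} introduced a variant in which mass is lost or gained on the way. Besides the cost $c$, one is given a mass-change factor $m:\X\times\Y\to[0,\infty)$. The set $\Gamma_m(\mu,\nu)$ of plans consists of the probability measures $\pi$ on $\X\times\Y$ with
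\[
 (\Proj_1)_\sharp\pi=\mu\qquad\text{and}\qquad(\Proj_2)_\sharp(m\pi)=q\,\nu\quad\text{for some }q\in(0,\infty).
\]
We call the delivered mass $q=q(\pi)=\int m\,d\pi$ the \emph{yield} of $\pi$. It is not prescribed. The primal problem is
\begin{equation}\label{KP}\tag{KP}
 P:=\inf_{\pi\in\Gamma_m(\mu,\nu)}\int c\,d\pi .
\end{equation}
Let $\A$ be the set of pairs of integrable Borel functions $\varphi:\X\to[-\infty,\infty)$ and $\psi:\Y\to[-\infty,\infty)$ such that
\[
 \varphi(x)+m(x,y)\psi(y)\leq c(x,y)\qquad\text{for all }(x,y)\in\X\times\Y,
\]
with the convention $0\cdot(\pm\infty)=0$. We call such pairs admissible. The dual problem is
\begin{equation}\label{DP}\tag{DP}
 D:=\sup\Big\{\int\varphi\,d\mu\ :\ (\varphi,\psi)\in\A,\ \int\psi\,d\nu=0\Big\}.
\end{equation}
This is the dual problem of~\cite{KMP} with integrable instead of bounded continuous potentials. Example~\ref{ex:unbounded} shows that the class of potentials has to be enlarged.\\

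The first version of~\cite{KMP} proves $P=D$ and the existence of a dual maximizer for continuous $c$ and continuous $m>0$ on compact convex sets. The revised version extends the equality of values to Polish spaces, for lower semicontinuous $c$ and continuous $m$ with $0<\inf m\leq\sup m<\infty$. Dual attainment still requires compactness there. These hypotheses exclude natural models, such as a load that leaks away completely or one that decays exponentially in $\R^n$.\\

We remove all continuity and boundedness assumptions on $m$. It turns out that duality is governed by the yield: a gap can occur only if all plans of finite cost have the same yield. This holds even for Borel costs with infinite values, for which~\eqref{eq:classical} fails. The results are the following.
\begin{itemize}
 \item \emph{Strong duality} for every Borel factor $m\geq0$, if the problem is feasible and the cost is bounded or integrably dominated, or if two plans of finite cost have different yields (Theorem~\ref{thm:duality}).
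 \item An \emph{exact formula} for the dual value whenever $P<\infty$ (Theorem~\ref{thm:duality}).
 \item \emph{Integrable potentials} that characterize the optimal plans (Theorem~\ref{thm:potentials}).
 \item \emph{Dual attainment} without compactness, including a necessary and sufficient condition (Theorem~\ref{thm:attainment}).
 \item An application to the \emph{leaky Monge problem}, and \emph{counterexamples} that mark the limits of the theory (Section~\ref{sec:examples}).
\end{itemize}
Section~\ref{sec:literature} compares these results with earlier work. We do not study primal minimizers, which need not exist for Borel data even when $m\equiv1$.

\section{Motivating examples: Leaks and duality gaps}\label{sec:examples}

We first describe two models to which the theory applies, and then four examples that explain the form of our hypotheses. The proofs are in Appendix~\ref{app}.

\subsection{The leaky Monge problem on the whole space}

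The two factors below are proposed in~\cite{KMP}, for sand that leaks at a constant rate and for a load that decays. Neither is bounded away from zero on $\R^n\times\R^n$.

\begin{proposition}\label{prop:leaky}
Let $\X=\Y=\R^n$, let $k,p>0$, and let $c(x,y)=|x-y|^p$.
\begin{enumerate}
 \item[(i)] Let $m(x,y)=\max\{0,1-k|x-y|\}$. Then $P=D$ whenever $\Gamma_m(\mu,\nu)\neq\emptyset$. If $\supp\nu$ is compact and each of its points has distance less than $1/k$ from $\supp\mu$, then $\Gamma_m(\mu,\nu)\neq\emptyset$ and \eqref{DP} has a maximizer.
 \item[(ii)] Let $m(x,y)=e^{-k|x-y|}$. If $\int|x|^p\,d\mu<\infty$ and $\int e^{k'|y|}\,d\nu<\infty$ for some $k'>k$, then $P=D<\infty$ and \eqref{DP} has a maximizer.
\end{enumerate}
\end{proposition}

\subsection{Obstructions to duality}

Here and below we write
\[
 M(y):=\int m(x,y)\,\mu(dx).
\]

\begin{example}[Bounded potentials do not suffice]\label{ex:unbounded}
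Let $\X$ be a point, let $\nu$ be Lebesgue measure on $\Y=(0,1]$, and let $c=m=\sqrt y$. Then $P=D=1/2$, but the supremum in~\eqref{DP} over bounded potentials is $0$.
\end{example}

\begin{example}[A gap for a real-valued cost and a Lipschitz factor]\label{ex:gap1}
Let $\mu=\nu$ be Lebesgue measure on $\X=\Y=[0,1]$, and let
\[
 m(x,y)=1+(x-y)^+,\qquad
 c(x,y)=\begin{cases}1/y,&0<y<x,\\ 1,&y=x,\\ 0,&\text{otherwise}.\end{cases}
\]
Then $P=1$ and $D=0$, although $1\leq m\leq2$ and $\int c^p\,d(\mu\otimes\nu)<\infty$ for all $0<p<1$. Thus the theorem of~\cite{BS11} does not carry over to non-conservative transport.
\end{example}

\begin{example}[A gap for continuous data]\label{ex:gap2}
Let $\X=\Y=\mathbb Z$, and let $\mu=\nu$ have weights $p_x>0$. Put $m(x,y)=p_y/p_x$ and
\[
 c(x,y)=\begin{cases}0,&\text{if }x=y\neq0,\text{ or }x=0<y,\text{ or }x<0=y,\\ 1/p_x,&\text{otherwise}.\end{cases}
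\]
Then $P=1$ and $D=0$, although $c$ and $m$ are finite and continuous and $m>0$.
\end{example}

\begin{example}[No dual maximizer]\label{ex:nomax}
Let $\X=\Y=\{1,2,\dots\}$, and let $\mu=\nu$ have weights $2^{-n}$. Put $m(n,n)=\frac{n+1}{2n}$, $m=0$ off the diagonal, and $c=1-m$. Then $P=D=1/2$ and \eqref{DP} has no maximizer. Here $\int M^{-p}\,d\nu<\infty$ for all $0<p<1$.
\end{example}

\section{Duality for arbitrary mass-change factors}\label{sec:theory}

Section~\ref{sec:results} states the results. Sections~\ref{sec:partial} and~\ref{sec:uniform} construct approximate plans at a fixed yield. Strong duality follows in Section~\ref{sec:duality}, and optimal potentials are obtained in Section~\ref{sec:attainment}.

\subsection{The main results}\label{sec:results}

Throughout, $\X$ and $\Y$ are Polish spaces with Borel probability measures $\mu$ and $\nu$, and $c:\X\times\Y\to[0,\infty]$ and $m:\X\times\Y\to[0,\infty)$ are Borel. Adding a constant to $c$ adds it to both $P$ and $D$, so costs bounded from below are covered as well. The set
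\[
 I:=\Big\{q(\pi)\ :\ \pi\in\Gamma_m(\mu,\nu),\ \int c\,d\pi<\infty\Big\}
\]
is an interval, because $\Gamma_m(\mu,\nu)$ is convex and the yield is affine. For $0<\eps<1$, we also consider the problem with a relative tolerance $\eps$ in the target,
\[
 P_\eps:=\inf\Big\{\int c\,d\pi\ :\ \pi\in\Gamma_m(\mu,\nu'),\ \nu'\in\mathcal P(\Y),\ (1-\eps)\nu\leq\nu'\leq(1+\eps)\nu\Big\}.
\]

\begin{assumption}
We consider four alternative conditions. In them, $a:\X\to[0,\infty]$ and $b:\Y\to[0,\infty]$ stand for some integrable Borel functions.
\begin{itemize}
 \item[A1] \emph{Two yields:} $I$ contains more than one point.
 \item[A2] \emph{Dominated cost:} $c(x,y)\leq a(x)+m(x,y)b(y)$ for all $x,y$. Every bounded cost qualifies.
 \item[A3] \emph{Integrable cost:} $c\in L^1(\mu\otimes\nu)$ and $0<\inf m\leq\sup m<\infty$.
 \item[A4] \emph{Semicontinuous cost:} $c$ is lower semicontinuous, $m$ is continuous and positive, and $m(x,y)\leq a(x)$ and $1/m(x,y)\leq b(y)$ for all $x,y$.
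\end{itemize}
\end{assumption}

\begin{theorem}[Strong duality]\label{thm:duality}
Suppose that $P<\infty$. Then
\begin{equation}\label{eq:formula}
 D=\lim_{\eps\downarrow0}P_\eps .
\end{equation}
If any one of A1--A4 holds, then $P=D$.
\end{theorem}

Example~\ref{ex:gap1} shows that the exponent $1$ in A3 cannot be lowered and that A4 needs semicontinuity. Example~\ref{ex:gap2} shows that the bounds in A4 cannot be omitted. In both examples $I=\{1\}$, as the theorem requires.

\begin{theorem}[Optimal potentials]\label{thm:potentials}
Suppose that $P<\infty$ and that one of A1--A3 holds. Then there is a pair $(\varphi,\psi)\in\A$ with
\begin{equation}\label{eq:maxmin}
 \inf_{q\in I}\Big(\int\varphi\,d\mu+q\int\psi\,d\nu\Big)=P.
\end{equation}
A plan $\pi$ of finite cost is optimal if and only if $\varphi+m\psi=c$ holds $\pi$-a.e.\ and $q(\pi)$ minimizes $q\int\psi\,d\nu$ over $q\in I$.
\end{theorem}

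The pair in~\eqref{eq:maxmin} solves~\eqref{DP} if $\int\psi\,d\nu=0$. The next theorem says when this can be arranged. We write $\A_0$ for the set of pairs that are admissible for the cost $0$, and we call $(\int\varphi\,d\mu,\int\psi\,d\nu)$ the \emph{integrals} of $(\varphi,\psi)$.

\begin{theorem}[Solution of~\eqref{DP}]\label{thm:attainment}\leavevmode
\begin{enumerate}
 \item[(i)] If $P$ is the infimum of the cost over the plans of yield $q^*$, for some interior point $q^*$ of $I$, then \eqref{DP} has a maximizer.
 \item[(ii)] Suppose that A3 holds, or that A2 holds and
 \begin{equation}\label{eq:Z}
  0<M<\infty\quad\nu\text{-a.e.},\qquad Z:=\int\frac{d\nu}{M}<\infty.
 \end{equation}
 Then $P=D<\infty$ and \eqref{DP} has a maximizer.
 \item[(iii)] Let $\Gamma_m(\mu,\nu)\neq\emptyset$, and let $q_-$ and $q_+$ be the infimum and the supremum of the yield on $\Gamma_m(\mu,\nu)$. Then \eqref{DP} has a maximizer for every cost satisfying A2 if and only if $\A_0$ contains a pair with integrals $(q_-,-1)$ and, in case $q_+<\infty$, a pair with integrals $(-q_+,1)$.
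\end{enumerate}
\end{theorem}

Condition~\eqref{eq:Z} is used in~\cite{KMP} to ensure feasibility: it makes $\mu\otimes(ZM)^{-1}\nu$ a plan. By (ii), it already gives duality with attainment for all bounded Borel costs. By Example~\ref{ex:nomax}, $1/M$ cannot be replaced in~\eqref{eq:Z} by $M^{-p}$ with $p<1$.

\begin{corollary}\label{cor:bounded}
If $c$ is bounded and $0<\inf m\leq\sup m<\infty$, then $P=D$ and \eqref{DP} has a bounded maximizer. If $c$ and $m$ are also uniformly continuous, then it has a bounded and uniformly continuous maximizer.
\end{corollary}

Let us explain the main difficulty. A separation argument produces cheap measures that meet the constraints except on a set of small measure. For $m\equiv1$ and bounded $c$, one completes such a measure by coupling the two remainders. For general $m$ this is impossible, since the remaining sources may be unable to serve the remaining targets. The key step, Lemma~\ref{lem:onesided}, turns errors that are small in $L^1$ into errors that are uniformly small. Under A1, A2 or A3, uniformly small errors can then be corrected exactly.

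\subsection{Integrable potentials and partial plans}\label{sec:partial}

Let $\lambda$ be the measure on the disjoint union $\X\sqcup\Y$ that equals $\mu$ on $\X$ and $\nu$ on $\Y$. It has mass $2$. A function on $\X\sqcup\Y$ is a pair $w=(w_\X,w_\Y)$. We write $L^p=L^p(\lambda)$ and $\langle\zeta,w\rangle=\int\zeta w\,d\lambda$, and we let $e_q:=(1,q)$.

Put $C(\pi):=\int c\,d\pi$. Let $\Pi$ be the convex cone of finite positive Borel measures $\pi$ on $\X\times\Y$ such that $C(\pi)<\infty$ and
\[
 (\Proj_1)_\sharp\pi=\alpha_\pi\mu,\qquad(\Proj_2)_\sharp(m\pi)=\beta_\pi\nu,\qquad\text{with }u_\pi:=(\alpha_\pi,\beta_\pi)\in L^\infty .
\]
The plans of finite cost and yield $q>0$ are the $\pi\in\Pi$ with $u_\pi=e_q$. The cone $\Pi$ is stable under multiplication by bounded nonnegative Borel functions. For such functions $f=f(x)$ and $g=g(y)$ we have
\begin{equation}\label{eq:local}
 \alpha_{f\pi}=f\alpha_\pi\qquad\text{and}\qquad\beta_{g\pi}=g\beta_\pi .
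\end{equation}
When an element of $L^\infty$ is used as a multiplier, we choose a Borel version that obeys its constant bounds everywhere.

Weak duality takes the form
\begin{equation}\label{eq:weak}
 \langle\zeta,u_\pi\rangle=\int(\varphi+m\psi)\,d\pi\leq C(\pi)\qquad\text{for }\zeta=(\varphi,\psi)\in\A,\ \pi\in\Pi.
\end{equation}
In particular $D\leq P$. For $0\leq u\in L^\infty$ we define
\[
 H(u):=\sup_{\zeta\in\A}\langle\zeta,u\rangle\in[0,\infty].
\]

We use three classical facts.
\begin{itemize}
 \item[F1] (Yosida--Hewitt~\cite[Theorems 1.22--1.24 and 2.3]{YH52}.) Every $\Lambda\in(L^\infty)^*$ can be written as $\Lambda=\langle\zeta,\cdot\rangle+\Lambda^s$ with $\zeta\in L^1$, where $\Lambda^s$ is singular. This means that there are Borel sets $G_1\supset G_2\supset\cdots$ with $\lambda(G_n)\to0$ such that $\Lambda^s(w)=0$ whenever $w$ vanishes on some $G_n$.
 \item[F2] (Kellerer~\cite{Kel84}; see~\cite[Lemma A.1]{BLS12a}.) If a Borel set $B\subset\X\times\Y$ is null for every coupling of $\mu$ and $\nu$, then $B\subset(N_1\times\Y)\cup(\X\times N_2)$ for Borel sets with $\mu(N_1)=\nu(N_2)=0$.
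 \item[F3] (Jankov--von Neumann; see~\cite[Theorems 18.1 and 21.10]{Kec95}.) The projection $A\subset\X$ of a Borel set $B\subset\X\times\Y$ is $\mu$-measurable, and there is a $\mu$-measurable map $A\to\Y$ whose graph lies in $B$.
\end{itemize}

\begin{lemma}\label{lem:regular}
Let $\kappa\in\{0,1\}$, and let $\Lambda\in(L^\infty)^*$ satisfy
\begin{equation}\label{eq:Lambda}
 \Lambda(u_\pi)\leq\kappa\,C(\pi)\qquad\text{for all }\pi\in\Pi.
\end{equation}
Decompose $\Lambda$ as in F1. Then $\Lambda^s(u_\pi)\leq0$ for all $\pi\in\Pi$, and $\zeta$ has a version in $\A$. If $\kappa=0$, all positive multiples of this version lie in $\A$.
\end{lemma}

\begin{proof}
Fix a real-valued Borel version $\zeta=(\varphi,\psi)$, and let $\pi\in\Pi$. The sets
\[
 E_n:=\{(x,y)\ :\ x\notin G_n,\text{ and }y\notin G_n\text{ or }m(x,y)=0\}
\]
increase to a set of full $\pi$-measure. Let $\pi_n$ be the restriction of $\pi$ to $E_n$. Then $u_{\pi_n}$ vanishes on $G_n$, so $\Lambda^s(u_{\pi_n})=0$. Applying~\eqref{eq:Lambda} to $\pi-\pi_n$ and using dominated convergence gives
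\[
 \Lambda^s(u_\pi)=\Lambda^s(u_{\pi-\pi_n})\leq\int_{E_n^c}(\kappa c-\varphi-m\psi)\,d\pi\longrightarrow0 .
\]
Applying~\eqref{eq:Lambda} to $\pi_n$ and letting $n\to\infty$ gives
\begin{equation}\label{eq:integrated}
 \int(\varphi+m\psi)\,d\pi\leq\kappa\,C(\pi).
\end{equation}

Let $B:=\{c<\infty,\ \varphi+m\psi>\kappa c\}$. By~\eqref{eq:integrated} for $\one_B\pi$, every $\pi\in\Pi$ has $\pi(B)=0$. The restriction of a coupling of $\mu$ and $\nu$ to $\{c\leq n,\ m\leq n\}$ lies in $\Pi$. Hence $B$ is null for every coupling, and F2 provides null sets $N_1$ and $N_2$.

Next, the projection $A$ of $B\cap\{m=0\}$ to $\X$ is $\mu$-null. Otherwise F3 would lift $\one_A\mu$ to a nonzero measure on $B\cap\{m=0\}$. For large $n$, its restriction to $\{c\leq n\}$ would be an element of $\Pi$ that charges $B$. We may therefore assume that $A\subset N_1$.

Redefine $\varphi:=-\infty$ on $N_1$ and $\psi:=-\infty$ on $N_2$. At every point of $B$, either $x\in N_1$, or $y\in N_2$ and $m(x,y)>0$. Thus $\varphi+m\psi\leq\kappa c$ now holds everywhere on $\{c<\infty\}$. Since $c\geq0$, the remaining claims follow.
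\end{proof}

\begin{lemma}\label{lem:separation}
Let $Q\subset L^\infty$ be nonempty, open and convex, and let $t\in\R$. Suppose that no $\pi\in\Pi$ has $u_\pi\in Q$ and $C(\pi)<t$. Then there are $\kappa$ and $\Lambda$ satisfying~\eqref{eq:Lambda} such that either $\kappa=1$ and $\Lambda\geq t$ on $Q$, or $\kappa=0$ and $\Lambda>0$ on $Q$.
\end{lemma}

\begin{proof}
The convex cone $\{(u_\pi,s):\pi\in\Pi,\ s\geq C(\pi)\}$ misses the open convex set $Q\times(-\infty,t)$. By the Hahn--Banach theorem, some continuous functional $(w,s)\mapsto\Lambda(w)-\kappa s$ is nonpositive on the first set and positive on the second. The cone contains $(0,1)$, so $\kappa\geq0$. If $\kappa>0$, we divide by $\kappa$.
\end{proof}

\begin{lemma}[Partial plans]\label{lem:partial}
Let $0\leq u\in L^\infty$ with $H(u)<\infty$, and let $\eta>0$. Then there is $\pi\in\Pi$ with
\[
 u_\pi\leq u+\eta,\qquad\int(u-u_\pi)^+\,d\lambda\leq\eta,\qquad C(\pi)\leq H(u)+\eta .
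\]
\end{lemma}

\begin{proof}
Suppose not. We apply Lemma~\ref{lem:separation} with $t=H(u)+\eta$ and
\[
 Q=\Big\{w\ :\ \esssup(w-u)<\eta,\ \int(u-w)^+\,d\lambda<\eta\Big\},
\]
and then Lemma~\ref{lem:regular}. The functions $w_n:=(u-\frac\eta4\sign\zeta)\one_{G_n^c}$ lie in $Q$ for large $n$, and
\[
 \Lambda(w_n)=\langle\zeta,w_n\rangle\longrightarrow\langle\zeta,u\rangle-\tfrac\eta4\|\zeta\|_1 .
\]
If $\kappa=1$, this gives $\langle\zeta,u\rangle\geq H(u)+\eta$, which contradicts $\zeta\in\A$. If $\kappa=0$, then $\langle\zeta,w_n\rangle>0$ for large $n$. Hence $\zeta\neq0$ and $\langle\zeta,u\rangle\geq\frac\eta4\|\zeta\|_1>0$. Taking large multiples of $\zeta$ contradicts $H(u)<\infty$.
\end{proof}

\subsection{Plans with uniformly accurate marginals}\label{sec:uniform}

We first make one marginal uniformly accurate. The idea is to serve it in infinitely many installments, each obtained from Lemma~\ref{lem:partial}. Every point has a budget $\eps$ for failed deliveries, and never orders more than half of its remaining budget.

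\begin{lemma}\label{lem:onesided}
Let $q>0$ with $H(e_q)<\infty$, and let $0<\eps<1$. Then there are $\pi^\X,\pi^\Y\in\Pi$ with
\[
 u_{\pi^\X},\,u_{\pi^\Y}\leq(1+\eps)e_q,\qquad\alpha_{\pi^\X}\geq1-\eps,\qquad\beta_{\pi^\Y}\geq(1-\eps)q .
\]
\end{lemma}

\begin{proof}
Replacing $m$ by $m/q$ and $\psi$ by $q\psi$, we may assume that $q=1$. We construct $\pi^\Y$.

\emph{Step 1: Splitting the problem.} Let $\gamma_n\in\Pi$ be given by Lemma~\ref{lem:partial} for $u=1$ and $\eta=1/n$. Then $u_{\gamma_n}\leq2$ and $u_{\gamma_n}\to1$ in $L^1$, hence also weakly$^*$ in $L^\infty$. Fix a free ultrafilter on $\mathbb N$. For Borel functions $g:\Y\to[0,1]$, define the limits along it
\[
 R(g):=\lim_n u_{g\gamma_n}\quad(\text{weak}^*\text{ in }L^\infty),\qquad K(g):=\lim_nC(g\gamma_n).
\]
Then $R(g)\geq0$. By~\eqref{eq:local}, $R(g)=g$ on $\Y$. By~\eqref{eq:weak} and the integrability of admissible pairs, $H(R(g))\leq K(g)$. Finally, if $g_0+\dots+g_k\leq1$ everywhere, then
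\begin{equation}\label{eq:additive}
 \sum_{j=0}^kR(g_j)\leq1\qquad\text{and}\qquad\sum_{j=0}^kK(g_j)\leq H(e_1).
\end{equation}

\emph{Step 2: The installments.} We define Borel functions $r_k$ and $\sigma_k$ on $\Y$, the amount not yet ordered and the remaining budget. Start with $r_0=1$ and $\sigma_0=\eps$. Given $r_k$ and $\sigma_k$, put
\[
 g_k:=\min\{r_k,\sigma_k/2\},\qquad\eta_k:=4^{-k-1}\eps .
\]
Lemma~\ref{lem:partial} for $u=R(g_k)$ provides $\pi_k\in\Pi$ such that
\[
 u_{\pi_k}\leq R(g_k)+\eta_k,\qquad C(\pi_k)\leq K(g_k)+\eta_k,\qquad\int d_k\,d\nu\leq\eta_k,
\]
where $d_k:=(g_k-\beta_{\pi_k})^+$ for a nonnegative Borel version of $\beta_{\pi_k}$. Set
\[
 r_{k+1}:=r_k-g_k,\qquad\sigma_{k+1}:=\sigma_k-d_k .
\]
Since $0\leq d_k\leq g_k\leq\sigma_k/2$, we have $r_k\geq0$ and $\sigma_k\geq2^{-k}\eps$. In particular, $\sum_kg_k\leq1$ and $\sum_kd_k\leq\eps$ everywhere.

\emph{Step 3: Everything is eventually ordered.} We have
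\[
 \int\sum_k\frac{d_k}{\sigma_k}\,d\nu\leq\sum_k\frac{2^k\eta_k}{\eps}<\infty\qquad\text{and}\qquad\frac{d_k}{\sigma_k}\leq\frac12 .
\]
Hence $\sigma_k=\eps\prod_{j<k}(1-d_j/\sigma_j)$ has a positive limit $\nu$-a.e. As $g_k\to0$, the definition of $g_k$ forces $r_k\to0$ $\nu$-a.e. That is, $\sum_kg_k=1$ $\nu$-a.e.

Let $\pi^\Y:=\sum_k\pi_k$. By~\eqref{eq:additive}, $u_{\pi^\Y}\leq1+\eps$ and $C(\pi^\Y)\leq H(e_1)+\eps$, so $\pi^\Y\in\Pi$. Moreover, $\beta_{\pi^\Y}\geq\sum_k(g_k-d_k)\geq1-\eps$.

The choice of the side $\Y$ entered only through~\eqref{eq:local}. The same construction with functions on $\X$, and with $\alpha$ and $\mu$ in place of $\beta$ and $\nu$, gives $\pi^\X$.
\end{proof}

The two measures are merged by a weighted form of the Cantor--Bernstein argument. For bipartite matchings this is the theorem of Mendelsohn and Dulmage~\cite{MD58}.

\begin{lemma}[Merging]\label{lem:merge}
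Let $w\in L^\infty$ be positive a.e., and let $0\leq\eps<1$. Suppose that $\pi^\X,\pi^\Y\in\Pi$ satisfy
\[
 u_{\pi^\X},\,u_{\pi^\Y}\leq w,\qquad\alpha_{\pi^\X}\geq(1-\eps)w_\X,\qquad\beta_{\pi^\Y}\geq(1-\eps)w_\Y .
\]
Then there is $\pi\in\Pi$ with $\pi\leq\pi^\X+\pi^\Y$ and $(1-\eps)w\leq u_\pi\leq w$.
\end{lemma}

\begin{proof}
Restricting $\pi^\Y$ to $\{m>0\}$ preserves the hypotheses and makes its second marginal absolutely continuous with respect to $\nu$. Then
\[
 Tf:=\beta_{f\pi^\X}/w_\Y\qquad\text{and}\qquad Sg:=\alpha_{g\pi^\Y}/w_\X
\]
are well defined on a.e.\ classes of functions $f:\X\to[0,1]$ and $g:\Y\to[0,1]$. Both operators produce $[0,1]$-valued functions, preserve order, and commute with monotone limits.

Let $f_0:=0$, $g_k:=1-Tf_k$ and $f_{k+1}:=1-Sg_k$. By induction, $f_k$ increases and $g_k$ decreases. The limits satisfy $Sg=1-f$ and $Tf=1-g$. For $\pi:=f\pi^\X+g\pi^\Y$ we obtain
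\[
 \alpha_\pi=f\alpha_{\pi^\X}+(1-f)w_\X,\qquad\beta_\pi=g\beta_{\pi^\Y}+(1-g)w_\Y,
\]
which gives the claimed bounds.
\end{proof}

\begin{proposition}[Duality at a fixed yield]\label{prop:fixed}
Let $q>0$ with $H(e_q)<\infty$, and let $\eta>0$. Then there is $\pi\in\Pi$ with $\|u_\pi-e_q\|_\infty<\eta$ and $C(\pi)<H(e_q)+\eta$.
\end{proposition}

\begin{proof}
For $\eps<1/2$, we merge the measures of Lemma~\ref{lem:onesided} by Lemma~\ref{lem:merge}, with $w=(1+\eps)e_q$ and with $2\eps$ in place of $\eps$. This shows that $e_q$ lies in the norm closure of $\{u_\pi:\pi\in\Pi\}$.

Suppose that the claim fails. Apply Lemma~\ref{lem:separation} to $t=H(e_q)+\eta$ and the open ball of radius $\eta$ around $e_q$. By Lemma~\ref{lem:regular} and norm continuity, $\Lambda^s(e_q)\leq0$. Thus $\langle\zeta,e_q\rangle\geq\Lambda(e_q)$. If $\kappa=1$, then $\langle\zeta,e_q\rangle\geq H(e_q)+\eta$, which contradicts $\zeta\in\A$. If $\kappa=0$, then $\langle\zeta,e_q\rangle>0$, and large multiples of $\zeta$ contradict $H(e_q)<\infty$.
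\end{proof}

\subsection{Strong duality}\label{sec:duality}

We now let the yield vary. We will use that $\A$ is convex, that lowering $\psi$ by a constant preserves admissibility, and that $c\geq0$ gives
\begin{equation}\label{eq:truncate}
 (\varphi,\psi)\in\A\quad\Longrightarrow\quad(-\varphi^-,\psi^+)\in\A .
\end{equation}

\begin{lemma}\label{lem:yield}
If $P<\infty$, then $D=\inf_{q>0}H(e_q)$.
\end{lemma}

\begin{proof}
Write $L$ for the infimum. Clearly $0\leq D\leq L$. Fix a plan $\pi_0$ of finite cost and yield $q_0$. By~\eqref{eq:weak}, $L\leq H(e_{q_0})\leq C(\pi_0)$.

Suppose first that some admissible pair has $\int\psi\,d\nu>0$. The function
\[
 h(s):=\sup\Big\{\int\varphi\,d\mu\ :\ (\varphi,\psi)\in\A,\ \int\psi\,d\nu=s\Big\}\leq C(\pi_0)-q_0s
\]
is then concave, nonincreasing and finite near $0$. It has a supergradient $-q\leq0$ at $0$, so $H(e_q)=\sup_s(h(s)+qs)=h(0)=D$. Although $q$ may be zero, convexity of $H$ gives $L\leq(1-\theta)D+\theta C(\pi_0)$ for $0<\theta<1$. Hence $L\leq D$.

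In the remaining case, \eqref{eq:truncate} shows that every admissible pair has $\psi\leq0$ $\nu$-a.e. Choose $(\varphi_n,\psi_n)\in\A$ with
\[
 \int\varphi_n\,d\mu+(q_0+2^n)\int\psi_n\,d\nu\geq L-\frac1n .
\]
Then $\int\varphi_n\,d\mu\geq L-1/n$. Subtracting~\eqref{eq:weak} for $\pi_0$ gives $2^n\int|\psi_n|\,d\nu\leq C(\pi_0)+1$. Thus $\Psi:=\sum_n|\psi_n|$ is integrable, and $\varphi_n\leq c+m\Psi$ everywhere. Disintegrating $\pi_0$, we find
\[
 \varphi_n(x)\leq\int\big(c(x,y)+m(x,y)\Psi(y)\big)\,\pi_0(dy|x),
\]
and the right-hand side is $\mu$-integrable. By Fatou's lemma, $\varphi:=\limsup_n\varphi_n$ is integrable with $\int\varphi\,d\mu\geq L$. We reset $\varphi$ to $-\infty$ on the null set where it equals $+\infty$. Put $\psi:=0$ on $\{\Psi<\infty\}$ and $\psi:=-\infty$ elsewhere. If $\Psi(y)<\infty$ or $m(x,y)=0$, then $m(x,y)\psi_n(y)\to0$, and so $\varphi(x)\leq c(x,y)$. Hence $(\varphi,\psi)\in\A$, and $D\geq L$.
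\end{proof}

\begin{lemma}[Correction of uniform errors]\label{lem:correct}
Suppose that $P<\infty$ and that one of A1--A3 holds. Then there are $\delta>0$ and $C_0<\infty$ with the following property. For every $v\in L^\infty$ with $\|v\|_\infty\leq\delta$, there are $\pi\in\Pi$ and $q\in\R$ such that
\[
 u_\pi=e_q+v\qquad\text{and}\qquad C(\pi)\leq C_0 .
\]
\end{lemma}

\begin{proof}
\emph{Under A1.} Let $\pi_1,\pi_2$ be plans of finite cost with yields $q_1<q_2$, and let $q=(q_1+q_2)/2$. Choose $\delta>0$ with $(1+\delta)q_1\leq q-\delta$ and $q+\delta\leq(1-\delta)q_2$. For $w=e_q+v$, the measures
\[
 \pi^\X=w_\X\,\pi_1\qquad\text{and}\qquad\pi^\Y=q_2^{-1}w_\Y\,\pi_2
\]
satisfy the hypotheses of Lemma~\ref{lem:merge} with $\eps=0$. The claim follows with $C_0=2C(\pi_1)+C(\pi_2)$.\smallskip

\emph{Under A2.} Every measure with bounded densities $u_\pi$ satisfies
\begin{equation}\label{eq:autocost}
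 C(\pi)\leq\|u_\pi\|_\infty\big(\|a\|_1+\|b\|_1\big),
\end{equation}
so we only have to match the densities. Dividing $m$ by a constant affects only the value of $\delta$. We may thus assume that some plan $\pi_0$ has yield $1$.

\emph{Step 1: If $0\leq w\leq2$, some $\pi\in\Pi$ has $u_\pi\leq w$, with equality on $\X$ or on $\Y$.} We add measures $\gamma_1,\gamma_2,\ldots\in\Pi$ greedily. Let $s_k$ be the supremum of the masses of all $\gamma\in\Pi$ with $u_{\gamma_1+\dots+\gamma_{k-1}+\gamma}\leq w$, and let $\gamma_k$ be such a measure of mass at least $s_k/2$. The sum $\pi=\sum_k\gamma_k$ has $u_\pi\leq w$, so its mass is finite and $s_k\to0$. Consequently no nonzero $\gamma\in\Pi$ has $u_\gamma\leq r:=w-u_\pi$. But
\[
 \gamma:=\frac{r_\X(x)\,r_\Y(y)}{2(1+m(x,y))}\;\mu\otimes\nu
\]
satisfies $u_\gamma\leq r$. Hence $r_\X=0$ or $r_\Y=0$.

\emph{Step 2: If $\|v\|_\infty\leq1/10$ and $0<\eps<1$, there are $\pi\in\Pi$ and $q\in[4/5,6/5]$ with $\|u_\pi-e_q-v\|_\infty\leq2\eps$.} For $q$ in this interval, $1/2\leq e_q+v\leq2$. Let $J_\X$ be the set of such $q$ for which some $\pi\in\Pi$ has $u_\pi\leq e_q+v$ with equality on $\X$. Define $J_\Y$ in the same way. By Step~1, these sets cover the interval. The measure $(1+v_\X)\pi_0$ shows that $6/5\in J_\X$, and $(4/5+v_\Y)\pi_0$ shows that $4/5\in J_\Y$. By connectedness there are $q_1\in J_\X$ and $q_2\in J_\Y$ with $|q_1-q_2|\leq\eps/2$. Lemma~\ref{lem:merge} with $w=e_q+v$ and $q=\max\{q_1,q_2\}$ gives the claim.

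\emph{Step 3: Exact matching.} We iterate as in the proof of the open mapping theorem. Let $\delta=1/20$ and $v_1=v$. Given $v_k$, use Step~2 to choose $\pi_k$ and $q_k$ with
\[
 u_{\pi_k}=e_{q_k}+v_k+d_k,\qquad\|d_k\|_\infty\leq2^{-k}\delta,
\]
and put $v_{k+1}:=v_k-d_k$. Then $\|v_k\|_\infty\leq1/10$ for all $k$, and $u_{\pi_k}=e_{q_k}+2v_k-v_{k+1}$. By telescoping, $\pi:=\sum_{k\geq1}2^{-k}\pi_k$ has $u_\pi=e_q+v$ with $q=\sum_{k\geq1}2^{-k}q_k$. Since $u_\pi\leq2$, \eqref{eq:autocost} bounds its cost.\smallskip

\emph{Under A3.} Put $N(x):=\big(\int m(x,y)^{-1}\,\nu(dy)\big)^{-1}$, and let
\[
 g:=\delta+v_\Y,\qquad f:=1+v_\X-\int\frac gM\,d\nu,\qquad
 \pi:=\Big(\frac{f(x)N(x)}{m(x,y)}+\frac{g(y)}{M(y)}\Big)\,\mu\otimes\nu .
\]
For small $\delta$, both $f$ and $g$ take values in $[0,2]$. Then $\pi$ is bounded by a fixed multiple of $\mu\otimes\nu$, which bounds its cost. Direct integration gives $u_\pi=e_q+v$ with $q=\delta+\int fN\,d\mu$.
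\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
We begin with~\eqref{eq:formula}. Fix $\eps\in(0,1)$ and $q>0$ with $H(e_q)<\infty$. Take $\pi$ from Proposition~\ref{prop:fixed}, with $\eta<\min\{1,q\}$. The measure $\pi':=\pi/\alpha_\pi(x)$ has first marginal $\mu$ and satisfies
\[
 \frac{q-\eta}{1+\eta}\leq\beta_{\pi'}\leq\frac{q+\eta}{1-\eta},\qquad C(\pi')\leq\frac{H(e_q)+\eta}{1-\eta}.
\]
For small $\eta$ it is a competitor for $P_\eps$. Hence $P_\eps\leq H(e_q)$, and Lemma~\ref{lem:yield} gives $P_\eps\leq D$.

Conversely, let $(\varphi,\psi)\in\A$ with $\int\psi\,d\nu=0$. Let $\pi\in\Gamma_m(\mu,\nu')$ be a competitor for $P_\eps$ of finite cost and yield $q$. Then $\pi\in\Pi$. We apply~\eqref{eq:weak} to both pairs in~\eqref{eq:truncate}. Since $\int|\psi|\,d\nu=2\int\psi^+d\nu$, this gives
\[
 \int\varphi\,d\mu\leq C(\pi)+2\eps q\int\psi^+d\nu,\qquad
 (1-\eps)q\int\psi^+d\nu\leq C(\pi)+\int\varphi^-d\mu .
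\]
Therefore
\[
 \int\varphi\,d\mu\leq P_\eps+\frac{2\eps}{1-\eps}\Big(P_\eps+\int\varphi^-d\mu\Big).
\]
Letting $\eps\downarrow0$ completes the proof of~\eqref{eq:formula}.\smallskip

For the second assertion, it suffices by Lemma~\ref{lem:yield} to prove $P\leq H(e_q)$ whenever $q>0$ and $H(e_q)<\infty$.

Assume one of A1--A3, and let $0<\theta<1$. By Proposition~\ref{prop:fixed}, some $\pi\in\Pi$ has $\|u_\pi-e_q\|_\infty\leq\min\{\theta\delta,q/2\}$ and $C(\pi)\leq H(e_q)+\theta$. Apply Lemma~\ref{lem:correct} to $v=\frac{1-\theta}{\theta}(e_q-u_\pi)$, and call the results $\pi'$ and $q'$. The measure $(1-\theta)\pi+\theta\pi'$ has densities $e_{q''}$, where $q''=(1-\theta)q+\theta q'$. Moreover $q''\geq(1-\theta)\beta_\pi>0$, so this measure is a plan. Thus
\[
 P\leq(1-\theta)\big(H(e_q)+\theta\big)+\theta C_0,
\]
and we let $\theta\downarrow0$.

Assume A4, and take $\pi_n$ from Proposition~\ref{prop:fixed} with $\eta=1/n$. Its marginals are bounded by $2\mu$ and by $(q+1)b\,\nu$. By Prokhorov's theorem, a subsequence converges weakly to a measure $\pi$ with first marginal $\mu$. Lower semicontinuity gives $C(\pi)\leq H(e_q)$. The integrals of $(m-t)^+$ against $\pi_n$ and $\pi$ are at most $2\int(a-t)^+d\mu$, which tends to $0$ as $t\to\infty$. Since $m$ is continuous, $m\pi_n\to m\pi$ weakly along the subsequence. Hence $\pi$ is a plan of yield $q$.
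\end{proof}

\subsection{Existence of optimal potentials}\label{sec:attainment}

Lemma~\ref{lem:correct} bounds maximizing sequences in $L^1$. Their cluster points are only finitely additive, but Lemma~\ref{lem:regular} shows that the singular part has a favorable sign.

\begin{proof}[Proof of Theorem~\ref{thm:potentials}]
By Theorem~\ref{thm:duality}, and since $(0,0)\in\A$, there are $\zeta_n=(\varphi_n,\psi_n)\in\A$ with
\begin{equation}\label{eq:sequence}
 \int\psi_n\,d\nu=0\qquad\text{and}\qquad0\leq\int\varphi_n\,d\mu\longrightarrow P .
\end{equation}
Lemma~\ref{lem:correct} and~\eqref{eq:weak} give $\langle\zeta_n,v\rangle\leq C_0$ whenever $\|v\|_\infty\leq\delta$. Thus $\|\zeta_n\|_1\leq C_0/\delta$, and the sequence has a weak$^*$ cluster point $\Lambda\in(L^\infty)^*$. It satisfies~\eqref{eq:Lambda} with $\kappa=1$, as well as $\Lambda(1,0)=P$ and $\Lambda(0,1)=0$.

Let $\zeta=(\varphi,\psi)\in\A$ be given by Lemma~\ref{lem:regular}. For a plan $\pi$ of finite cost and yield $q$ we have $\Lambda^s(e_q)\leq0$, and therefore
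\[
 C(\pi)\ \geq\ \int(\varphi+m\psi)\,d\pi\ =\ \int\varphi\,d\mu+q\int\psi\,d\nu\ \geq\ \Lambda(e_q)\ =\ P .
\]
Taking the infimum over $\pi$ proves~\eqref{eq:maxmin}. The plan is optimal exactly when both inequalities are equalities, and this is the stated criterion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attainment}]
(i) Here A1 holds. For the pair of Theorem~\ref{thm:potentials}, the affine function $q\mapsto\int\varphi\,d\mu+q\int\psi\,d\nu$ is at least $P$ on $I$. By~\eqref{eq:weak}, it is at most $P$ at the interior point $q^*$. So it is constant, and the pair has integrals $(P,0)$.\smallskip

(ii) Condition A3 implies~\eqref{eq:Z}. In both cases the plan $\mu\otimes(ZM)^{-1}\nu$ has finite cost, so $P=D<\infty$. We claim that the sequence~\eqref{eq:sequence} is bounded above by some $\bar\zeta\in L^1$.

Under A3, we integrate the admissibility inequality over $x$. We also divide it by $m$ and integrate over $y$. This gives
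\[
 \psi_n(y)\leq\frac1{\inf m}\int c(x,y)\,\mu(dx),\qquad\varphi_n(x)\leq\frac{\sup m}{\inf m}\int c(x,y)\,\nu(dy).
\]
Under A2, for $x$ and $y$ outside null sets we have
\begin{equation}\label{eq:dominated}
 \varphi_n(x)-a(x)\leq m(x,y)\big(b(y)-\psi_n(y)\big).
\end{equation}
Integrating over $x$ gives $\psi_n\leq b+\|a\|_1/M$, an integrable bound. Next, let
\[
 J(x):=\int\frac{m(x,y)}{M(y)^2}\,\nu(dy),\qquad\text{so that}\qquad\int J\,d\mu=Z.
\]
If $\varphi_n(x)>a(x)$, then \eqref{eq:dominated} shows that $m(x,\cdot)>0$ $\nu$-a.e. We obtain
\[
 \big(\varphi_n(x)-a(x)\big)\int\frac{\nu(dy)}{m(x,y)}\leq\|b\|_1,\qquad Z^2\leq J(x)\int\frac{\nu(dy)}{m(x,y)},
\]
the first inequality from~\eqref{eq:dominated} and the second from the Cauchy--Schwarz inequality. Hence $\varphi_n\leq a+\|b\|_1Z^{-2}J$, and the claim is proved.

Let $\Lambda$ and $\zeta=(\varphi,\psi)$ be as in the previous proof. For $0\leq w\in L^\infty$, the claim gives
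\[
 \Lambda^s(w)=\Lambda^s(w\one_{G_n})\leq\langle\bar\zeta-\zeta,w\one_{G_n}\rangle\longrightarrow0 .
\]
The choices $w=(1,0)$ and $w=(0,1)$ yield $\int\varphi\,d\mu\geq P$ and $\int\psi\,d\nu\geq0$. Thus $(\varphi,\psi-\int\psi\,d\nu)$ is a maximizer.\smallskip

(iii) Suppose that the required pairs exist, and let $c$ satisfy A2. All plans have finite cost, so $I$ has endpoints $q_-$ and $q_+$. Take $(\varphi,\psi)$ from Theorem~\ref{thm:potentials} and put $s=\int\psi\,d\nu$. If $s=0$, we are done. If $s>0$, then $P=\int\varphi\,d\mu+q_-s$, and we add $s$ times the first pair. If $s<0$, then $q_+<\infty$ and $P=\int\varphi\,d\mu+q_+s$, and we add $|s|$ times the second pair. Either way we get an admissible pair with integrals $(P,0)$.

Conversely, suppose that \eqref{DP} has a maximizer for every cost satisfying A2. Let $(\varphi_0,\psi_0)\in\A_0$ with $\int\psi_0\,d\nu=\pm1$. The cost $c:=-(\varphi_0+m\psi_0)\geq0$ satisfies A2 with $a=\varphi_0^-$ and $b=\psi_0^-$. Its primal value is $-\int\varphi_0\,d\mu\mp q_\pm$. Adding a dual maximizer for this cost to $(\varphi_0,\psi_0)$ gives a pair in $\A_0$ with integrals $(\mp q_\pm,\pm1)$.

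It remains to find $(\varphi_0,\psi_0)$. For the lower sign we take $(0,-1)$. For the upper sign, let $q_+<\infty$ and suppose that $\int\psi\,d\nu\leq0$ throughout the cone $\A_0$. We work with the cost $0$ and fix $q>q_+$. By~\eqref{eq:weak}, applied to any plan, $H(e_q)=0$. Choose $\eps>0$ such that $q':=\frac{1-\eps}{1+\eps}q>q_+$, and take $\pi^\Y$ from Lemma~\ref{lem:onesided}. The measure $(q'/\beta_{\pi^\Y})\pi^\Y$ has $\alpha\leq1$ and $\beta=q'$, while any plan has $\alpha=1$ and $\beta\leq q'$. Lemma~\ref{lem:merge} with $\eps=0$ merges them into a plan of yield $q'>q_+$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Let $c\leq\bar c$ and $\underline m\leq m\leq\overline m$, where $\underline m>0$. Take a maximizer $(\varphi,\psi)$ from Theorem~\ref{thm:attainment}(ii). Each of the two functions is nonnegative somewhere, so admissibility gives $\varphi\leq\bar c$ and $\psi\leq\bar c/\underline m$ everywhere. It follows that the bounded pair
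\[
 \big(\max\{\varphi,-\bar c\,\overline m/\underline m\},\ \max\{\psi,-\bar c/\underline m\}\big)
\]
is still admissible, and we call it $(\varphi,\psi)$ again. If $c$ and $m$ are uniformly continuous, we also apply the transforms of~\cite{KMP}: we replace $\varphi$ by $\inf_y(c-m\psi)$, and then $\psi$ by $\inf_x(c-\varphi)/m$. These infima are bounded and uniformly continuous, and they form an admissible pair. None of these steps decreases either function. Subtracting from $\psi$ its nonnegative mean therefore gives the desired maximizer.
\end{proof}

\section{Relation to existing duality results}\label{sec:literature}

We compare our results with three bodies of work and record the origin of the tools used above.

\subsection{Relation to non-conservative optimal transport}

The problem, its dual and the feasibility condition~\eqref{eq:Z} are due to Kov\'a\v{c}ov\'a, Menz and Patel~\cite{KMP}. Corollary~\ref{cor:bounded} contains their equality of values and existence of continuous maximizers on compact spaces. Condition A4 weakens the uniform bounds on $m$ in their revised version to integrable ones. Its proof ends with the tightness argument that they use for primal existence. Under uniform bounds, their conclusion is finer than ours in one respect, namely that the potentials are bounded and continuous. Example~\ref{ex:unbounded} satisfies A2 and A4 and shows that this refinement does not extend. Conditions A1 and A2, which require no regularity or bounds for $m$, have no counterpart in~\cite{KMP}. On finite spaces, an entropic regularization of~\eqref{KP} and its dual are studied by Acharya et al.~\cite{Ach26}.

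\subsection{Relation to classical transport with Borel costs}

For $m\equiv1$ every plan has yield $1$, so A1 never holds. Condition A2 becomes Kellerer's condition $c\leq a+b$, and Theorem~\ref{thm:attainment}(ii) recovers his duality theorem with attainment~\cite{Kel84}. Example~\ref{ex:gap1} is built on his example of a duality gap, reproduced in~\cite[Example 1.1]{BLS12a}. In our version a forced yield plays the role of his infinite cost.

Beiglb\"ock, L\'eonard and Schachermayer~\cite{BLS12a} identified the classical dual value as the limiting cost of transporting a mass $1-\eps$. Lemma~\ref{lem:partial} is an analogue of their result, and our use of F2 follows their proof. Formula~\eqref{eq:formula} is stronger even for $m\equiv1$ (when $P<\infty$), because one marginal is exact and the other has a uniformly small relative error. We know of no earlier source for this refinement or for Lemma~\ref{lem:onesided}.

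Passing to the countably additive part of a price functional is a standard device in mathematical economics; see Bewley~\cite{Bew72}. Finitely additive dual optimizers for transport appear in~\cite{BLS12b}. The use of bounded perturbations of the marginals to control potentials in $L^1$ is close to an argument of Korman, McCann and Seis~\cite{KMS15} for capacity constraints.

\subsection{Relation to unbalanced optimal transport}

As observed in~\cite{KMP}, problem~\eqref{KP} at a fixed yield is an unbalanced transport problem whose cost is infinite unless the two masses have ratio $m(x,y)$. Chizat, Peyr\'e, Schmitzer and Vialard~\cite{CPSV18} and Savar\'e and Sodini~\cite{SS24} prove duality for lower semicontinuous unbalanced costs. For suitable continuous data, their theorems give equality of values at a fixed yield. They do not cover Borel data, for which the unbalanced cost need not be lower semicontinuous.

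\appendix
\section{Proofs for Section~\ref{sec:examples}}\label{app}

\subsection{The leaky Monge problem}

\begin{proof}[Proof of Proposition~\ref{prop:leaky}]
(i) The bounded cost $\tilde c:=\min\{c,k^{-p}\}$ equals $c$ on $\{m>0\}$ and $k^{-p}$ on $\{m=0\}$. The two costs have the same admissible pairs, since for both the constraints on $\{m=0\}$ amount to $\varphi\leq k^{-p}$. They also have the same primal value. Indeed, fix a unit vector $e$ and move the mass that a plan puts at $(x,y)\in\{m=0\}$ to $(x,x+e/k)$. The result is a plan whose $c$-cost is the $\tilde c$-cost of the original. Theorem~\ref{thm:duality} for $\tilde c$ now gives $P=D$. Under the condition on the supports, $M$ is bounded, continuous and positive on the compact set $\supp\nu$. Hence \eqref{eq:Z} holds, and Theorem~\ref{thm:attainment}(ii) applies.

(ii) The bounds $e^{-k|y|}\int e^{-k|x|}\,d\mu\leq M(y)\leq1$ give~\eqref{eq:Z}. Choose $\theta\in(0,1)$ with $k(1+\theta)<k'$. If $|x|\geq\theta|y|$, then $c\leq a(x):=(1+1/\theta)^p|x|^p$. Otherwise $c/m\leq b(y):=(2|y|)^pe^{k(1+\theta)|y|}$. So A2 holds, and Theorem~\ref{thm:attainment}(ii) applies.
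\end{proof}

\subsection{The counterexamples}

\begin{proof}[Verification of Example~\ref{ex:unbounded}]
The only plan is $dy/(2\sqrt y)$, and it costs $1/2$. The pair $\varphi=1/2$, $\psi=1-1/(2\sqrt y)$ is admissible and has integrals $(1/2,0)$. If $\psi$ is bounded, then letting $y\downarrow0$ in $\varphi\leq\sqrt y\,(1-\psi(y))$ gives $\varphi\leq0$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:gap1}]
Let $\pi$ be a plan of yield $q$. Since $m\geq1$, we have $q\geq1$ and $\pi(y=0)=0$. For $0<s<1$,
\[
 qs=\int_{\{y\leq s\}}m\,d\pi\leq(1+s)s+2\pi(y\leq s<x).
\]
As $1/y\geq\int_y^xs^{-2}\,ds$ for $0<y<x$, it follows that
\[
 \int c\,d\pi\geq\int_0^1\frac{\pi(y\leq s<x)}{s^2}\,ds\geq\int_0^1\frac{(q-1-s)^+}{2s}\,ds .
\]
Finite cost therefore forces $q=1$. Then $m=1$ and $x\leq y$ $\pi$-a.e., and the two marginals of $\pi$ are equal. So $\pi$ is the diagonal plan, and $P=1$.

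An admissible pair satisfies $\varphi(x)+\psi(x+h)\leq0$ for $0<h<1$ and $0\leq x\leq1-h$. Integrating over $x$ and letting $h\downarrow0$ gives $\int\varphi\,d\mu+\int\psi\,d\nu\leq0$. Hence $D=0$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:gap2}]
For a plan of yield $q$, the matrix $\gamma(x,y)=\pi(x,y)/p_x$ has row sums $1$ and column sums $q$. The cost is the sum of its entries over $\{c>0\}$. Suppose that the cost is finite, and let $n\to+\infty$. Row $n$ shows that $\gamma(n,n)\to1$, and column $n$ shows that $\gamma(n,n)+\gamma(0,n)\to q$. Since $\gamma(0,n)\to0$, we get $q=1$. Then $1-\gamma(n,n)\geq\gamma(0,n)$ for $n>0$, so the rows $x\geq0$ cost
\[
 1-\sum_{n>0}\gamma(0,n)+\sum_{n>0}\big(1-\gamma(n,n)\big)\geq1 .
\]
The diagonal plan costs $1$. Thus $P=1$.

For an admissible pair, the summable sequences $f_x=p_x\varphi(x)$ and $g_y=p_y\psi(y)$ satisfy $f_x+g_y\leq0$ on $\{c=0\}$. Letting $y\to+\infty$ with $x=0$ gives $f_0\leq0$. Letting $x\to-\infty$ with $y=0$ gives $g_0\leq0$. Also $f_n+g_n\leq0$ for $n\neq0$. Summing shows that $D=0$.
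\end{proof}

\begin{proof}[Verification of Example~\ref{ex:nomax}]
Write $m_n=m(n,n)>1/2$. A plan of yield $q$ has $\pi(n,n)=q2^{-n}/m_n$ and puts the remaining mass off the diagonal. This is possible exactly for $0<q\leq1/2$, and the cost is $1-q$. So $P=1/2$, and $D=1/2$ by Theorem~\ref{thm:duality}.

Let $(\varphi,\psi)\in\A$ with $\int\psi\,d\nu=0$. The constraints off and on the diagonal give $1-\varphi(n)\geq m_n(1+\psi(n))^+$. Since $\int(1+\psi)^+d\nu\geq1$ and $m_n>1/2$ for all $n$, we conclude that $\int\varphi\,d\mu<1/2$. Finally, $M(n)=2^{-n}m_n$, which gives the last assertion.
\end{proof}

\end{document}
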